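# The Best Constant in the Testing Bound for the Hellinger Modulus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $T$ be a real functional on a class $\mathbf F$ of distributions, and let $b(\varepsilon)$ be its Hellinger modulus at $F_0$, assumed positive and finite. Donoho and Liu showed that an estimate based on $n$ i.i.d. observations must, somewhere near $F_0$, have a nonvanishing chance of an error of about $b(c/\sqrt n)/2$. We find the best constant in the testing inequality behind their theorem. For $\gamma\ge1$ put

$$\pi_\gamma(c)=\min_{x\ge0}\left\{\gamma\,(1-e^{-x^2})+e^{-(x+c)^2}\right\}. \tag{1}$$

Fix $0<r<1/2$, and let $e(F)$ be the probability under $F$ of an error larger than $r\,b(c/\sqrt n)$. We prove that $\gamma\,e(F_0)+\sup_F e(F)$ is asymptotically at least $\pi_\gamma(c)$, for every $c>0$. No larger constant is valid for all $r<1/2$, even for linear functionals on convex classes.

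For the supremum alone we obtain $\pi_1(c)/2$. This exceeds the classical constant at every $c$, though we do not claim that it is optimal.

The main step solves an extremal problem. Among all pairs of distributions at Hellinger distance $c/\sqrt n$, and for any prior, the asymptotically smallest Bayes error of testing is attained by a pair differing only in the probability of one rare event.

**Subject classifications:** Primary 62C20; secondary 62G20, 60E15.

**Key Words and Phrases:** Modulus of continuity, Hellinger distance, Total variation, Product measures, Best constants.

# 1. Introduction

### 1.1. Background

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and define

$$N_\varepsilon=\{F\in\mathbf F:H(F,F_0)\le\varepsilon\},\qquad b(\varepsilon)=\sup_{F\in N_\varepsilon}|T(F)-T(F_0)|.$$

Theorem 2.1 of Donoho and Liu (1987) bounds from below the local minimax probability of an error of size $b(c/\sqrt n)/2$. Its proof reduces estimation to one question: how small can the sum of the two error probabilities of a test be, given $n$ observations and hypotheses at distance $c/\sqrt n$?

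The answer printed in their Lemma 2.2, $e^{-c^2/2}$, needs correction. That number is the limiting Hellinger affinity, which bounds the optimal sum from *above*. The constant $\frac12e^{-c^2/2}$ in their theorem fails as well: in the normal location model with $c=2$, the sample mean has limiting error probability $0.046<\frac12e^{-2}$. Their conclusions about rates are unaffected. The valid classical bound for the sum is

$$1-\sqrt{1-e^{-c^2}}; \tag{1.1}$$

see Le Cam (1973) and Tsybakov (2009, Theorem 2.2).

Much has been learned since. Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019) show that the modulus gives the minimax risk of linear functionals on convex classes, within constant factors. Takatsu and Kuchibhotla (2024) obtain Hellinger bounds which recover the exact constants of regular models. Pensia, Jog and Loh (2024) and Kazemi, Pensia and Jog (2025) determine the sample size needed for a simple test, within constant factors. For arbitrary pairs at a given Hellinger distance, (1.1) is the best published bound we know.

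### 1.2. The New Bound

The bound (1.1) uses independence only to compute an affinity. Equality in it requires a log likelihood ratio of constant absolute value, which is not how a sum of many small independent terms behaves. One might guess that the right answer is $2\Phi(-c)$, the value for a normal shift.

The right answer is $\pi_1(c)$. Suppose an event has probability $x^2/n$ under one hypothesis and $(x+c)^2/n$ under the other. Decide for the second hypothesis if the event occurs at least once. The limiting error probabilities are then $1-e^{-x^2}$ and $e^{-(x+c)^2}$. We prove that, once $x$ is optimized, no pair on any sample space does asymptotically better. This holds for every $c$ and every weighting of the two errors, with no condition on the likelihood ratio.

### 1.3. On Best Constants

Donoho and Liu asked whether their method could deliver best constants outside regular models. Our result determines what their testing argument delivers, and shows that the resulting inequality for estimates is optimal in its weighted form.

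We do not determine the best constant for the supremum alone; section 4 brackets it. Nor do we treat their question about root-mean-square error.

# 2. Preliminaries

Estimates and tests may be randomized. Given $\varepsilon>0$, $0<r<1/2$ and an estimate $T_n$ based on $n$ i.i.d. observations, put

$$e(F)=P_F\{|T_n-T(F)|>r\,b(\varepsilon)\}.$$

With $y=x+c$, the derivative of the expression in (1) has the sign of $y^2-x^2+\log\gamma-\log(y/x)$. This increases from $-\infty$ to $\infty$ in $x$. So the minimizer is the unique root of

$$y^2-x^2+\log\gamma=\log(y/x). \tag{2.1}$$

The function $\pi_\gamma$ is positive, continuous and decreasing.

**Theorem 2.1.** *Let $T$ be any real functional on any class $\mathbf F\ni F_0$, and suppose $0<b(\varepsilon)<\infty$. For all $0<r<1/2$, $\gamma\ge1$, $z\ge0$, $n\ge1$, and every estimate $T_n$,*

$$\gamma\,e(F_0)+\sup_{F\in N_\varepsilon}e(F)\ \ge\ \pi_\gamma\big((\sqrt n+z)\varepsilon\big)-e^{-z^2}. \tag{2.2}$$

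*In particular, if $\varepsilon=c/\sqrt n$ and $0<b(\varepsilon)<\infty$ for all large $n$, then*

$$\liminf_{n\to\infty}\ \inf_{T_n}\Big[\gamma\,e(F_0)+\sup_{F\in N_\varepsilon}e(F)\Big]\ge\pi_\gamma(c), \tag{2.3}$$

$$\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{F\in N_\varepsilon}e(F)\ge\tfrac12\pi_1(c). \tag{2.4}$$

The theorem rests on a sharp form of Le Cam's lemma. For a test of $P$ against $Q$, let $\alpha_0$ and $\alpha_1$ be the error probabilities under $P$ and $Q$.

**Lemma 2.2. (Sharp Testing Bound)** *Let $\gamma\ge1$ and $c>0$. Then*

$$\lim_{n\to\infty}\inf(\gamma\alpha_0+\alpha_1)=\pi_\gamma(c), \tag{2.5}$$

*where the infimum is over all pairs with $H(P,Q)\le c/\sqrt n$ and all tests based on $n$ observations. Moreover, for every $n$, every pair, every such test and every $z\ge0$,*

$$\gamma\alpha_0+\alpha_1\ge\pi_\gamma\big((\sqrt n+z)H(P,Q)\big)-e^{-z^2}. \tag{2.6}$$

Exchanging $P$ and $Q$ covers the remaining weightings. The lemma is proved in section 6, and the theorem follows from it quickly.

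Choose $F_1\in N_\varepsilon$ with $|T(F_1)-T(F_0)|>2r\,b(\varepsilon)$. Reject $F_0$ in favor of $F_1$ when $|T_n-T(F_0)|>r\,b(\varepsilon)$. Then $\alpha_0=e(F_0)$ and $\alpha_1\le e(F_1)$, so (2.6) gives (2.2). Taking $z=n^{1/4}$ gives (2.3). Since $F_0\in N_\varepsilon$, the case $\gamma=1$ gives (2.4).

# 3. An Extremal Estimation Problem

**Theorem 3.1. (Optimality)** *For each $c>0$ and $\gamma\ge1$ there are a convex class $\mathbf F$, a bounded linear functional $T$, and $F_0\in\mathbf F$, for which the left side of (2.3) tends to $\pi_\gamma(c)$ as $r\uparrow1/2$. This remains so when the supremum is taken over all of $\mathbf F$.*

**Proof.** Fix $x>0$, and put $y=x+c$ and $\Delta=y^2-x^2$. Let $n_j=M^{2^j}$ with $M$ a large integer, and let $t_j=n_j^{-1/4}$. For $\theta\in[0,1]^{\mathbb N}$, let $F_\theta$ give mass $(x^2+\theta_j\Delta)/n_j$ to each integer $j\ge1$ and the remaining mass to $0$. Put $T(F_\theta)=\sum t_j\theta_j$; adding a constant makes $T$ the expectation of a fixed function.

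Take $n=n_j$. Varying $\theta_j$ alone shows that $b(c/\sqrt n)\ge(1-o(1))t_j$. For $i<j$, the frequency of $i$ gives an unbiased estimate $\hat\theta_i$ with standard deviation $O(\sqrt{n_i/n_j})$. Hence, uniformly in $\theta$,

$$T(F_\theta)=\sum_{i<j}t_i\hat\theta_i+t_j\theta_j+o_P(t_j).$$

Write $r=(1-\eta)/2$ with $\eta>0$ small, and let

$$T_n=\sum_{i<j}t_i\hat\theta_i+t_j(\tfrac12\pm\eta),$$

with the plus sign exactly when $j$ is observed. Apart from an event of vanishing probability, an error larger than $r\,b(c/\sqrt n)$ can occur in two ways: $\theta_j\le2\eta$ and $j$ is observed, or $\theta_j\ge1-2\eta$ and $j$ is not observed. Thus, along the sequence $n_j$,

$$\limsup e(F_0)\le1-e^{-x^2},\qquad \limsup\ \sup_{\mathbf F}e(F)\le\max\{1-e^{-x^2},e^{-y^2}\}+2\eta\Delta. \tag{3.1}$$

Now let $x$ solve (2.1), and put $h=\log(y/x)\ge\Delta$. Then $x^2=\Delta/(e^{2h}-1)\le e^{-h}/2$, so $e^{x^2}-1\le2x^2\le e^{-\Delta}$. The maximum in (3.1) is therefore $e^{-y^2}$. Let $\eta\downarrow0$ and combine with (2.3). ∎

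# 4. Comparison with Other Lower Bounds

The number $\pi_1(c)$ is the sum of errors of a test between two Poisson laws with affinity $e^{-c^2/2}$. Their log likelihood ratio does not have constant absolute value. Hence $\pi_1(c)$ is strictly larger than (1.1) for every $c>0$.

As $c\to\infty$, $\pi_1(c)\sim e^{-c^2}$, which is twice (1.1). As $c\to0$,

$$1-\pi_1(c)\sim\sqrt{2/e}\;c,$$

whereas (1.1) gives $c$. So the classical lower bound on the sample size needed for a small advantage over guessing is too small by the factor $e/2$.

Let $\alpha^*(c)$ be the common value of $1-e^{-x^2}$ and $e^{-(x+c)^2}$ at the point where they agree. By (2.4) and (3.1), the best constant for the supremum alone, valid for all $r<1/2$, lies between $\pi_1(c)/2$ and $\alpha^*(c)$. Some rounded values follow.

| $c$ | classical bound (1.1) | $\pi_1(c)$ | $2\alpha^*(c)$ | normal shift, $2\Phi(-c)$ |
|---|---|---|---|---|
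| 0.5 | 0.530 | 0.588 | 0.600 | 0.617 |
| 1 | 0.205 | 0.270 | 0.287 | 0.317 |
| 2 | 0.0092 | 0.0171 | 0.0234 | 0.0455 |

# 5. Discussion

### 5.1. The Method

We suppose Lemma 2.2 false and examine a worst counterexample. The first order conditions bound its likelihood ratio. They also determine, under both hypotheses, the chance that changing one observation changes the decision. Log-convexity then controls the power function along the exponential family through the two hypotheses. Moving the hypotheses apart along this family violates the second order condition.

The derivative formula we use is of Margulis–Russo type (Russo, 1981). Following these pivotal probabilities along a path was suggested by the identity of Ahlswede and Zhang (1990). Touching a value function with a strict supersolution is the usual device of viscosity theory (Crandall and Lions, 1983).

### 5.2. Earlier Appearances of the Constants

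For two Poisson laws on the integers, with means $x^2$ and $y^2$, the bound $\sqrt{2/e}\,|x-y|$ on total variation is known; see Adell and Jodrá (2006). An expression of the form (1) also occurs as the error of an optimized displacement receiver in quantum optics (Takeoka and Sasaki, 2008). Those results concern particular experiments. What is proved here is extremality among all i.i.d. experiments.

# 6. Proofs

### 6.1. An Inequality for Hyperbolic Functions

Define smooth functions of a real variable $\sigma$ by

$$\beta=\sigma\coth\sigma,\qquad D=\beta',\qquad a_0=\beta-\sigma,\qquad a_1=\beta+\sigma,$$

$$k_0=2a_0+D,\qquad k_1=2a_1-D,\qquad \Pi=a_0a_1=\sigma^2/\sinh^2\sigma .$$

Replacing $\sigma$ by $-\sigma$ exchanges the subscripts $0$ and $1$. From $\sigma D=\beta-\Pi$ one gets

$$\sigma k_0=\beta-a_0^2,\qquad \sigma k_1=a_1^2-\beta,\qquad \sigma(1-D)=a_0(a_1-1),\qquad \sigma k_0'=-2a_0D. \tag{6.1}$$

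Also

$$D'=\frac{2\Pi(\beta-1)}{\sigma^2},\qquad D''=\frac{3\sinh2\sigma-2\sigma(2+\cosh2\sigma)}{\sinh^4\sigma}.$$

The last numerator has nonpositive Taylor coefficients. So $D$ is odd, increases from $-1$ to $1$, and is concave on $[0,\infty)$, where $D\le2\sigma/3$. The functions $a_0,k_0$ are positive and decreasing, and $a_1,k_1$ are positive and increasing.

The derivative of $(1+2\beta)D-2\sigma$ is $2\Pi(2\beta^2-3\beta+\Pi)/\sigma^2=-\sigma D''\ge0$. Since $k_0+k_1=4\beta$ and $k_1-k_0=4\sigma-2D$, this gives

$$(k_0+k_1)D\ge k_1-k_0\qquad(\sigma\ge0). \tag{6.2}$$

Fix $S>0$. *From now on, these functions are evaluated at $S$ when no argument is shown.* Put

$$C=2S\tanh S=\frac{2S^2}{\beta},\qquad G=\frac{a_0}{k_0}+\frac{a_1}{k_1}=1-\frac{D(k_1-k_0)}{2k_0k_1}.$$

By (6.1), $a_0k_1+a_1k_0=2(\beta+\Pi)$ and $S^2k_0k_1=4\beta^3-(\beta+\Pi)^2$. Hence

$$\frac1G-1=\frac{D(2S-D)}{2(\beta+\Pi)},\qquad 1+\frac CG=\frac{4\beta^2}{\beta+\Pi}-\frac\Pi\beta. \tag{6.3}$$

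When $\sigma$ is random, a bar denotes expectation; for example, $\bar k_0=E\,k_0(\sigma)$.

**Lemma 6.1.** *Let $\sigma$ be a random variable in $[-S,S]$. There are $u_0,u_1\ge0$ with $\max(u_0,u_1)=1$ such that $g=u_0a_0(\sigma)+u_1a_1(\sigma)$ satisfies*

$$u_0^2\bar k_0\bar a_0+u_1^2\bar k_1\bar a_1+\frac{\operatorname{Var}g}{C}\ \le\ \frac{\bar g^{\,2}}{G}. \tag{6.4}$$

**Proof.** By symmetry assume $\bar k_0\le\bar k_1$.

*Case 1: $\bar\sigma\le0$.* Take $u_0=u_1=1$, so that $g=2\beta(\sigma)$. Since $\bar a_0\ge\bar a_1$,

$$\bar k_0\bar a_0+\bar k_1\bar a_1\le\tfrac12(\bar k_0+\bar k_1)(\bar a_0+\bar a_1)=\bar g^{\,2}.$$

As $1\le\beta(\sigma)\le\beta$, the variance of $\beta(\sigma)$ is at most $(\beta-\bar\beta)(\bar\beta-1)\le\bar\beta^2(\beta-1)^2/(4\beta)$. Moreover $\beta-1\le SD$ and $(\beta-1)(\beta+\Pi)\le\beta^2-\Pi=S^2$. Therefore

$$\frac{\operatorname{Var}g}{C\bar g^{\,2}}\le\frac{(\beta-1)^2}{8S^2}\le\frac{SD}{8(\beta+\Pi)}\le\frac1G-1,$$

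by (6.3). This proves (6.4).

*Case 2: $\bar\sigma\ge0$.* Put $R=\bar k_0/\bar k_1$ and $R_*=k_0/k_1$, so that $R_*\le R\le1$. Take $u_0=1$ and $u_1=R$, and write $m=\bar g$. The first two terms of (6.4) sum to $\bar k_0m$, so we must prove

$$\frac{G\operatorname{Var}g}{Cm}\le m-G\bar k_0. \tag{6.5}$$

**[A1] Barycentric coordinates.** The convex graph of $\beta(\sigma)$ over $[-S,S]$ lies in the triangle formed by its chord and its two end tangents. The vertices are $(S,\beta)$, $(-S,\beta)$ and $(0,\Pi)$. The weights of $(\sigma,\beta(\sigma))$ on the second and third vertices are

$$p(\sigma)=\frac1{2SD}\int_\sigma^S(D-D(t))\,dt,\qquad q(\sigma)=\frac{\beta-\beta(\sigma)}{SD}.$$

Write $p,q$ for their expectations. Then

$$\bar\beta=\beta-SDq,\qquad \bar a_0=a_0+2Sp+S(1-D)q. \tag{6.6}$$

Put

$$\xi=D-\bar D-2Dp,\qquad \zeta=\bar k_0-k_0-2a_0Dq.$$

We claim that

$$\xi\ge0,\qquad\zeta\ge0,\qquad \xi+\zeta\ge(k_1-k_0)p. \tag{6.7}$$

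The function $D-D(\sigma)-2Dp(\sigma)$ is nonnegative on $[0,S]$, because $D(t)$ increases. It is concave on $[-S,0]$ and vanishes at $-S$. This gives $\xi\ge0$.

For $0\le\sigma\le S$, (6.1) and the decrease of $a_0(t)/t$ on $t>0$ give

$$k_0(\sigma)-k_0=\int_\sigma^S\frac{2a_0(t)}{t}D(t)\,dt\ge2a_0D\,q(\sigma).$$

The inequality between the outer terms extends to $\sigma<0$, because $k_0(\sigma)$ decreases and $q(\sigma)$ is even. This gives $\zeta\ge0$.

Finally, (6.6) gives

$$\xi+\zeta=(k_1-k_0)p+\{2S(1-D)-2a_0D\}q.$$

By the last identity in (6.1), the expression in braces equals $SD'\ge0$. This proves (6.7).

**[A2] The right side of (6.5).** The definitions give

$$m=\bar k_0-\tfrac12(1-R)\bar D,\qquad G=1-\frac{(1-R_*)D}{2k_0}.$$

Thus

$$\frac{2k_0}{D}(m-G\bar k_0)=R(\bar k_0-R_*\bar k_1)+2(1-R)\Big(\bar a_0-\frac{a_0\bar D}{D}\Big).$$

Substitute (6.6), the definitions of $\xi$ and $\zeta$, and $\bar k_1=4\bar\beta-\bar k_0$. Using $k_0G=(1+R_*)a_0+2R_*S$, we obtain

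$$\frac{2k_0}{D}(m-G\bar k_0)=4\beta(1-R)p+2RDk_0G\,q+\frac{2a_0(1-R)}{D}\,\xi+R(1+R_*)\,\zeta. \tag{6.8}$$

In particular, $m\ge G\bar k_0\ge Gk_0$.

**[A3] The left side of (6.5).** Put

$$\nu=(1-R)(1-D),\qquad w=(1+R)D-(1-R)=2RD-\nu.$$

By (6.2) and $R\ge R_*$, we have $0\le w\le2RD$.

The variable $g=(1+R)\beta(\sigma)-(1-R)\sigma$ is an affine function of a point of the triangle. Denote its value at $(S,\beta)$ by $g_+$. Its values at the other two vertices are

$$g_-=g_++2S(1-R),\qquad g_0=g_+-Sw=(1+R)\Pi.$$

Splitting each point among the vertices preserves the mean and does not decrease the variance. For the resulting three-point law, the variance is $E(g-g_+)(g-m)$. Hence

$$\operatorname{Var}g\le2S(1-R)p\,(g_--m)+Swq\,(m-g_0).$$

Here $g_--m\le g_--g_0=S(2D+\nu)$. Since $\bar\sigma\ge0$, we also have $m\le(1+R)\beta$, and so

$$\frac{m-g_0}{m}\le1-\frac\Pi\beta=\frac{SD}\beta.$$

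Use $m\ge Gk_0$ in the first term of the variance bound and $w\le2RD$ in the second. This gives

$$\frac{2k_0}{D}\cdot\frac{G\operatorname{Var}g}{Cm}\le4\beta(1-R)p+2RDk_0G\,q+\frac{2\beta(1-R)\nu}{D}\,p. \tag{6.9}$$

**[A4] Comparison.** The first two terms of (6.8) and (6.9) agree. By (6.7), it suffices to show that the coefficients of $\xi$ and $\zeta$ in (6.8), each multiplied by $k_1-k_0$, are at least $2\beta(1-R)\nu/D$.

For $\xi$, (6.1) and $a_1\ge\beta$ give $a_0k_1\ge\beta(1-D)$. Hence

$$a_0(k_1-k_0)=a_0k_1(1-R_*)\ge\beta\nu.$$

For $\zeta$, the inequality $\nu\le2RD$ gives

$$R(1+R_*)(k_1-k_0)=4\beta R(1-R_*)\ge\frac{2\beta(1-R)\nu}{D}.$$

This proves (6.5). ∎

### 6.2. Proof of (2.5) for $\gamma=1$

For every $\gamma\ge1$, Bernoulli laws with means $x^2/n$ and $(x+c')^2/n$, where $c'\uparrow c$, show that the upper limit in (2.5) is at most $\pi_\gamma(c)$. We prove the reverse inequality, first for $\gamma=1$.

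**[B1] A comparison function.** Let $\Theta(c)=1-\pi_1(c)$, and write $y/x=e^{2S}$ at the root of (2.1). Then $c^2=2S\tanh S$ and $\Theta'(c)=2xe^{-x^2}=2ye^{-y^2}$. It follows that

$$\frac{d\log\Theta}{d(c^2)}=\frac{xy}{(y-x)^2}=\frac1{4\sinh^2S}.$$

Fix $\lambda>1$, and put

$$\Psi(v)=\lambda^{-1}\log\Theta(\sqrt{\lambda v}).$$

Define $S=S(v)$ by $C=\lambda v$. Then $\Psi'(v)=1/(4\sinh^2S)$. Since $d\log C/dS=(\beta+\Pi)/(S\beta)$, we get

$$-2v\Big(\Psi'+\frac{\Psi''}{\Psi'}\Big)=\frac{4\beta^2}{\beta+\Pi}-\frac{\Pi}{\lambda\beta}. \tag{6.10}$$

Fix also $\eta>0$. We show that for all large $n$, all $P\ne Q$ and all events $A$,

$$\tau:=Q^n(A)-P^n(A)\le(1+\eta)e^{\Psi(v)},\qquad v=nH^2(P,Q). \tag{6.11}$$

The least sum of errors is $1-\sup_A\tau$, and $\Psi$ is increasing. So (6.11), followed by $\eta\downarrow0$ and $\lambda\downarrow1$, gives the result.

**[B2] A worst counterexample.** Suppose (6.11) fails for infinitely many $n$, and consider one such $n$. Approximating $A$ by a finite union of rectangles reduces us to a finite sample space, since coarsening does not increase $H$.

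Write $P(i)=x_i^2$ and $Q(i)=y_i^2$, where $\mathbf x,\mathbf y$ are unit vectors, and put $v=n\|\mathbf x-\mathbf y\|^2$. We allow negative coordinates. Replacing them by their absolute values preserves $\tau$ and does not increase $v$.

The classical inequality gives $\tau\le\min(1,\sqrt v)$. Also $e^{\Psi(v)}$ is of exact order $v^{1/(2\lambda)}$ at zero and tends to $1$ at infinity. Thus $\tau e^{-\Psi(v)}\ge1+\eta$ confines $v$ to a compact subinterval of $(0,\infty)$ depending only on $\lambda$ and $\eta$.

Consequently $\tau e^{-\Psi(v)}$ attains its maximum over $(\mathbf x,\mathbf y,A)$. Choose a maximizer with nonnegative coordinates and with $A=\{Q^n>P^n\}$. All $O(\cdot)$ constants below depend only on $\lambda$ and $\eta$.

**[B3] First order conditions.** Let $A_i$ be the section of $A$ on which the first observation is $i$. Put

$$\rho=\langle\mathbf x,\mathbf y\rangle,\qquad \Lambda=\tau\Psi'(v)>0.$$

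The event $A$ is invariant under permutations, and $v=2n(1-\rho)$. Lagrange's conditions on the two spheres are therefore

$$
\begin{aligned}
x_i\{P^{n-1}(A_i)-P^n(A)\}&=\Lambda(y_i-\rho x_i),\\
y_i\{Q^{n-1}(A_i)-Q^n(A)\}&=\Lambda(\rho y_i-x_i).
\end{aligned} \tag{6.12}
$$

They show that $x_i=0$ if and only if $y_i=0$. Delete such points, and put $h_i=\log(y_i/x_i)$.

Each $A_i$ is an upper level set of the likelihood ratio, so $Q^{n-1}(A_i)\ge P^{n-1}(A_i)$. By (6.12) this reads

$$\cosh h_i\le\rho+\frac1{2\Psi'(v)}\le\cosh2S.$$

Thus $|h_i|\le2S$.

Let $\sigma$ take the value $h_i/2$ with probability $n(y_i-x_i)^2/v$, and write $h=2\sigma$. Choose $u_0,u_1,g$ by Lemma 6.1. When $h_i\ne0$,

$$a_0(h_i/2)=\frac{h_ix_i}{y_i-x_i},\qquad a_1(h_i/2)=\frac{h_iy_i}{y_i-x_i},$$

$$k_0(h_i/2)=\frac{y_i^2-x_i^2-2h_ix_i^2}{(y_i-x_i)^2},\qquad k_1(h_i/2)=\frac{2h_iy_i^2-y_i^2+x_i^2}{(y_i-x_i)^2}.$$

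**[B4] The power function.** Put

$$Z(s)=\sum_ix_i^2e^{2sh_i},\qquad P_s(i)=\frac{x_i^2e^{2sh_i}}{Z(s)},\qquad f(s)=P_s^n(A).$$

Then $P_0=P$, $P_1=Q$, and

$$Z(0)=Z(1)=1,\qquad nZ'(0)=-v\bar k_0,\qquad nZ'(1)=v\bar k_1.$$

Differentiating $f$ and writing the resulting covariance as a double sum gives

$$f'(s)=n\sum_{i,j}P_s(i)P_s(j)(h_i-h_j)\{P_s^{n-1}(A_i)-P_s^{n-1}(A_j)\}.$$

If $h_i>h_j$, then $A_i\supset A_j$. The function $Z(s)^{n-1}P_s^{n-1}(A_i\setminus A_j)$ is a positive combination of exponentials, hence log-convex. By (6.12), at $s=0$ and $s=1$ it equals

$$\Lambda(e^{h_i}-e^{h_j})e^{-s(h_i+h_j)}.$$

It is therefore at least this large outside $(0,1)$. Summing, we get $f'\ge\Lambda\Gamma$ outside $(0,1)$, with equality at $0$ and $1$, where

$$\Gamma(s)=nZ(s)^{-n-1}\sum_{i,j}x_i^2x_j^2(h_i-h_j)(e^{h_i}-e^{h_j})e^{s(h_i+h_j)}.$$

In particular,

$$f''(0)\le\Lambda\Gamma'(0),\qquad f''(1)\ge\Lambda\Gamma'(1). \tag{6.13}$$

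**[B5] Expansions.** The $h_i$ are uniformly bounded, and

$$\sum_ix_i^2(e^{2h_i}-1)=0,\qquad \sum_ix_i^2(e^{h_i}-1)^2=v/n.$$

Any fixed smooth function $\chi$ can be written as

$$\chi(h,s)=\chi(0,s)+\tfrac12\chi_h(0,s)(e^{2h}-1)+(e^h-1)^2\tilde\chi(h,s),$$

with $\tilde\chi$ smooth. Hence, for bounded $s$,

$$\sum_ix_i^2\chi(h_i,s)=\chi(0,s)+O(1/n), \tag{6.14}$$

and the same holds for derivatives in $s$.

The double sum in $\Gamma$ is twice

$$\sum_ix_i^2e^{sh_i}\ \sum_jx_j^2h_j(e^{h_j}-1)e^{sh_j}\ -\ \sum_ix_i^2h_ie^{sh_i}\ \sum_jx_j^2(e^{h_j}-1)e^{sh_j}.$$

The first of these four sums is $1+O(1/n)$, and the others are $O(1/n)$. Also $Z(s)=1+O(1/n)$. Therefore

$$\Gamma(s)=2n\,e^{-n(Z(s)-1)}\sum_ix_i(y_i-x_i)h_ie^{sh_i}+O(1/n),$$

and the derivative of the remainder is $O(1/n)$ as well. Thus

$$
\begin{aligned}
\Gamma'(0)&=2v\big(\overline{ha_0}+v\bar k_0\bar a_0\big)+O(1/n),\\
\Gamma'(1)&=2v\big(\overline{ha_1}-v\bar k_1\bar a_1\big)+O(1/n).
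\end{aligned} \tag{6.15}
$$

**[B6] The second order condition.** Keep $A$ fixed, and replace $(P,Q)$ by $(P_{-u_0t},P_{1+u_1t})$. Dots denote derivatives at $t=0$.

With $X_i=x_ie^{-u_0th_i}$ and $Y_i=y_ie^{u_1th_i}$, the new value of $v$ is

$$n\,\frac{\|X-Y\|^2-(\|X\|-\|Y\|)^2}{\|X\|\,\|Y\|}.$$

By (6.14), this differs from $n\|X-Y\|^2$ by $O(1/n)$, together with its first two derivatives. Hence

$$\dot v=2v\bar g+O(1/n),\qquad \ddot v=2v\big(\overline{g^2}+u_1^2\,\overline{ha_1}-u_0^2\,\overline{ha_0}\big)+O(1/n).$$

Put $K=u_0^2\bar k_0\bar a_0+u_1^2\bar k_1\bar a_1$. Since $\ddot\tau=u_1^2f''(1)-u_0^2f''(0)$, (6.13) and (6.15) give

$$\frac{\ddot\tau}{\Lambda}-\ddot v\ge-2v\big(\overline{g^2}+vK\big)-O(1/n).$$

At a maximum of $\log\tau-\Psi(v)$ we have $\dot\tau/\tau=\Psi'\dot v$. The second order condition, divided by $\Psi'$, is then

$$\frac{\ddot\tau}{\Lambda}-\ddot v-\Big(\Psi'+\frac{\Psi''}{\Psi'}\Big)\dot v^2\le0.$$

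Combining the last three displays with (6.10),

$$\overline{g^2}+vK\ge\Big(\frac{4\beta^2}{\beta+\Pi}-\frac{\Pi}{\lambda\beta}\Big)\bar g^{\,2}-O(1/n).$$

On the other hand, $v\le C$, so Lemma 6.1 and (6.3) give

$$\overline{g^2}+vK\le\Big(1+\frac CG\Big)\bar g^{\,2}=\Big(\frac{4\beta^2}{\beta+\Pi}-\frac\Pi\beta\Big)\bar g^{\,2}.$$

Thus $(1-1/\lambda)(\Pi/\beta)\bar g^{\,2}=O(1/n)$. But $S$ is bounded and $\bar g\ge a_0(S)$, so the left side is bounded away from zero. This is impossible for infinitely many $n$, and (6.11) follows. ∎

### 6.3. Proof of (2.5) for $\gamma>1$

Take a sequence of pairs with $nH^2\le c^2$, and a test for each. Pass to a subsequence along which the errors converge to $\alpha_0,\alpha_1$. Let $x,y$ solve (2.1), and put

$$t=\frac{\log\gamma}{y^2-x^2}.$$

Attach to each observation an independent bit, with mean $tx^2/n$ under $P$ and $ty^2/n$ under $Q$. The enlarged pair has $nH^2\le(1+t)c^2+o(1)$.

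Reject if the original test rejects or if some bit equals $1$. The point $\sqrt{1+t}\,(x,y)$ solves (2.1) with weight $1$ and distance $\sqrt{1+t}\,c$. So section 6.2 and the continuity of $\pi_1$ give

$$(1-\alpha_0)e^{-tx^2}-\alpha_1e^{-ty^2}\le e^{-(1+t)x^2}-e^{-(1+t)y^2}.$$

Multiplying by $e^{ty^2}$ and rearranging,

$$\gamma\alpha_0+\alpha_1\ge\gamma(1-e^{-x^2})+e^{-y^2}=\pi_\gamma(c).\qquad∎$$

### 6.4. Proof of (2.6)

Observe a Poisson number $N$ of points from $P$ or $Q$, with $EN=\mu$. For each $m$, this sample is the superposition of $m$ i.i.d. Poisson samples of mean size $\mu/m$. The squared Hellinger distance between the two laws of one such sample is

$$2\big(1-e^{-\mu H^2(P,Q)/(2m)}\big)\le\mu H^2(P,Q)/m.$$

Letting $m\to\infty$ in (2.5), we find that every test based on the Poisson sample has weighted error at least $\pi_\gamma(\sqrt\mu\,H(P,Q))$. (For $P=Q$ this is immediate.)

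Now take $\mu=(\sqrt n+z)^2$. Given a test based on $n$ observations, apply it to $n$ of the points, drawn at random without replacement, if $N\ge n$. Accept $P$ otherwise. The new errors are at most $\alpha_0$ and $\alpha_1+\Pr\{N<n\}$. By Chernoff's bound,

$$\Pr\{N<n\}\le\exp\{n-\mu+n\log(\mu/n)\}\le e^{-(\sqrt\mu-\sqrt n)^2}=e^{-z^2}.$$

This proves (2.6), and completes the proofs of Lemma 2.2 and Theorem 2.1. ∎

# References

Adell, J. A. & Jodrá, P. (2006) "Exact Kolmogorov and total variation distances between some familiar discrete distributions." *J. Inequal. Appl.*, Article 64307.

Ahlswede, R. & Zhang, Z. (1990) "An identity in combinatorial extremal theory." *Adv. Math.*, 80, 137–151.

Crandall, M. G. & Lions, P.-L. (1983) "Viscosity solutions of Hamilton–Jacobi equations." *Trans. Amer. Math. Soc.*, 277, 1–42.

Donoho, D. L. & Liu, R. C. (1987) "Geometrizing rates of convergence I." Technical report, University of California, Berkeley.

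Donoho, D. L. & Liu, R. C. (1991) "Geometrizing rates of convergence, II." *Ann. Stat.*, 19, 633–667.

Juditsky, A. & Nemirovski, A. (2009) "Nonparametric estimation by convex programming." *Ann. Stat.*, 37, 2278–2300.

Kazemi, H., Pensia, A. & Jog, V. (2025) "The sample complexity of distributed simple binary hypothesis testing under information constraints." arXiv:2506.13686.

Le Cam, L. (1973) "Convergence of estimates under dimensionality restrictions." *Ann. Stat.*, 1, 38–53.

Pensia, A., Jog, V. & Loh, P.-L. (2024) "The sample complexity of simple binary hypothesis testing." arXiv:2403.16981.

Polyanskiy, Y. & Wu, Y. (2019) "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens." arXiv:1902.05616.

Russo, L. (1981) "On the critical percolation probabilities." *Zeit. Wahr.*, 56, 229–237.

Takatsu, K. & Kuchibhotla, A. K. (2024) "Generalized van Trees inequality: Local minimax bounds for non-differentiable functionals and irregular statistical models." arXiv:2405.06437.

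Takeoka, M. & Sasaki, M. (2008) "Discrimination of the binary coherent signal: Gaussian-operation limit and simple non-Gaussian near-optimal receivers." *Phys. Rev. A*, 78, 022320.

Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation.* Springer.
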